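# Attracting Half-Turn Errors in the Variational Attitude and Bias Estimator with Repeated Weight Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost global convergence theorems for smooth attitude estimators commonly assume that the weighted matrix $K$ of reference directions has three distinct eigenvalues. This work shows that the assumption cannot be removed for the variational attitude estimator with gyro bias. The setting is continuous time, with Wahba's cost, a constant positive definite $K$, and noise-free measurements. For every $K$ with a repeated eigenvalue, there are gains and a constant angular velocity for which an open set of initial estimates converges to an attitude error of $180^\circ$. For a body at rest and scalar gains, an exact threshold is obtained. With inertia gain $m$ and dissipation gain $d$, almost global convergence fails for some bias gain if and only if $K$ has eigenvalues $k,k,\ell$ with $m(k^2-4\ell^2)>\ell d^2$. In the examples at rest, splitting the repeated eigenvalue into $k\pm\gamma$ restores convergence, but a fixed open set of estimates stays near a half turn for a time of order at least $\gamma^{-2}$. A matching upper bound holds for the time spent with a large bias error.

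## 1. Introduction

Attitude estimators for spacecraft and unmanned vehicles combine measurements of known directions with readings from biased rate gyros. An estimator that converges from almost every initial estimate can be started without a separate alignment procedure. We consider the variational estimator of Izadi, Viswanathan, Sanyal, Silvestre and Oliveira [1], which adds a bias update to the Lagrange-d'Alembert estimator of [2]. Its errors evolve like a dissipative mechanical system whose potential is Wahba's cost [3]. Theorem 4.3 of [1] asserts almost global convergence for all positive definite gains, provided the weighted matrix $K$ of reference directions has distinct eigenvalues.

The same hypothesis appears in the analysis of the explicit complementary filter [4, Theorem 5.1]. It is retained in later work on multi-rate variational estimators [5] and on uniform almost global stability with gyro bias [6]. Global convergence has been obtained by changing the estimator, either through switching [7] or by leaving the rotation group [8]. The hypothesis makes the critical points of the potential isolated, and it excludes equal weights on a rotationally symmetric array of directions. Without it, the potential still has no local minimum other than the true attitude, and the energy is still dissipated. One may therefore expect it to be only a convenience for the proof. To our knowledge, this has not been decided for the estimator of [1].

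The following results are proved for the continuous-time, noise-free estimator with constant $K$.

1. Distinct eigenvalues are necessary for almost global convergence under all gains and all motions with bounded angular velocity (Theorem 4.2). When exactly two eigenvalues coincide, scalar gains and a steady spin give a counterexample. The attracting attitudes can be global *maximizers* of Wahba's cost.
2. For a body at rest with scalar gains, the hypothesis can be weakened. Theorem 4.3 gives the exact condition for almost global convergence with every bias gain.
3. Near the counterexamples at rest, the worst-case time spent with a large bias error is of the order of the inverse square of the eigenvalue gap (Theorem 5.1). This lower bound applies to weights that satisfy the hypothesis of [1].

At rest, the mechanism is that of Brouwer's rotating saddle, a mechanical analogue of the Paul ion trap; see [9] for its history. The stability of the rotating saddle with damping was studied by Bottema [10] and Kirillov [11], and that phenomenon is not claimed as new. Here nothing external turns the saddle. The bias error turns it, and the bias update is part of the dynamics that must be stabilized.

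Section 2 gives the measurement model and the error equations. Section 3 finds a family of half-turn solutions and a criterion for their stability. Section 4 contains the results on convergence, and Section 5 treats nearly repeated eigenvalues. A numerical example is given in Section 6, followed by concluding remarks in Section 7.

## 2. Measurement Model and Estimation Errors

The attitude $R\in\mathrm{SO}(3)$ satisfies $\dot R=R\Omega^\times$, where $\Omega$ is continuous and bounded. Here $\xi^\times v=\xi\times v$, and $\mathrm{vex}$ is the inverse of $(\cdot)^\times$. The measurements are
$$U^m=R^TE,\qquad \Omega^m=\Omega+\beta .$$
The columns of the constant rank-three matrix $E$ are the reference directions, and $\beta$ is a constant bias. For a constant positive definite weight matrix $W$, put $K=EWE^T$ and $L=EW(U^m)^T=KR$.

The estimator of [1], with the choice $\Phi(x)=x$ used in its simulations, is
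$$
\begin{aligned}
\dot{\hat R}&=\hat R\hat\Omega^\times, & \hat\Omega&=\Omega^m-\omega-\hat\beta,\\
m\dot\omega&=-m\hat\Omega\times\omega+S-D\omega,\qquad & \dot{\hat\beta}&=P^{-1}S,
\end{aligned}\tag{1}
$$
where $S=\mathrm{vex}(L^T\hat R-\hat R^TL)$, $m>0$, and $D,P$ are symmetric positive definite. The gains are called *scalar* if $D=dI$ and $P=pI$. Multiplying $K,m,D,P$ by a common positive number leaves (1) unchanged.

Define
$$Y=\hat RR^T,\qquad b=\beta-\hat\beta,\qquad \eta=\hat R\omega,\qquad \nu=\hat Rb .$$
Wahba's cost is $\mathcal U(Y)=\mathrm{tr}\,K(I-Y)$, and its gradient is $g(Y)=\mathrm{vex}(YK-KY^T)=\hat RS$. Equations (1) give
$$\dot Y=(\nu-\eta)^\times Y,\qquad m\dot\eta=g(Y)-\hat RD\hat R^T\eta,\qquad P\dot b=-\hat R^Tg(Y).\tag{2}$$
As in [1], the total energy is dissipated:
$$V=\mathcal U(Y)+\tfrac m2|\omega|^2+\tfrac12b^TPb,\qquad \dot V=-\omega^TD\omega.\tag{3}$$
In particular, all solutions are bounded for $t\ge0$.

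For given gains and motion, the estimator is *almost globally convergent* if $(Y,\omega,b)\to(I,0,0)$ for all initial estimates outside a null set. It is *trapped* if, from a nonempty open set of initial estimates, the principal angle of $Y$ tends to $\pi$ and $|b|$ tends to a positive limit. The domain of convergence of a trapped estimator is neither dense nor of full measure.

The critical points of $\mathcal U$ are found as follows. If $g(Y)=0$, then $YK$ is symmetric and $(YK)^2=K^2$. Thus $YK$ commutes with $K^2$, and hence with $K$. It follows that $Y$ commutes with $K$ and is symmetric. The critical points are therefore $I$ and the half turns
$$\Pi_n=2nn^T-I,\qquad n\text{ a unit eigenvector of }K.$$
At a critical point $Y$,
$$g(\exp(\xi^\times)Y)=G\xi+O(|\xi|^2),\qquad G=\mathrm{tr}(YK)I-YK.\tag{4}$$
Suppose $K$ has eigenvalues $k_1,k_2,k_3$ and $Kn=k_1n$. At $\Pi_n$, the matrix $G$ has the eigenvalue $-(k_2+k_3)$ along $n$. Its other eigenvalues are $k_1-k_3$ and $k_1-k_2$.

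## 3. Half-Turn Solutions and Their Linearization

Let $e_1,e_2,e_3$ be the standard basis, and put $Z(\phi)=\exp(\phi e_3^\times)$ and $\Pi=\mathrm{diag}(1,-1,-1)$. If $K$ has a repeated eigenvalue, the inertial frame can be chosen so that
$$K=\mathrm{diag}(k,k,\ell),\qquad k,\ell>0.$$
In this section the gains are scalar and $R(t)=Z(at)$. We normalize $m=1$ by dividing $k,\ell,m,d,p$ by $m$, and then write $\epsilon=1/p$. The error equations become autonomous:
$$\dot Y=(\nu-\eta)^\times Y,\qquad \dot\eta=g(Y)-d\eta,\qquad \dot\nu=(aYe_3-\eta)\times\nu-\epsilon g(Y).\tag{5}$$
For $a=0$, they hold for a body at rest in any attitude.

For each real $w$, equations (5) have the solution
$$Y=Z(wt)\,\Pi\,Z(-wt),\qquad \eta=0,\qquad \nu=2we_3.\tag{6}$$
Its attitude error is a half turn about an axis that revolves at rate $w$. Near these solutions, write
$$Y=Z(\phi)\exp(x^\times)\,\Pi\,Z(-\phi),\qquad \eta=Z(\phi)(\eta_\perp+\eta_3e_3),\qquad \nu=Z(\phi)(\nu_\perp+2we_3),$$
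with $x,\eta_\perp,\nu_\perp\in e_3^\perp$. Identify $e_3^\perp$ with $\mathbb C$, so that $e_3^\times$ acts as multiplication by $i$. Put
$$q=\nu_\perp+2iwx,\qquad y=(x,\eta_\perp,q,\eta_3)\in\mathbb R^7.$$

**Proposition 3.1.** *In these coordinates, (5) takes the form*
$$\dot y=A(w)y+O(|y|^2),\qquad \dot w=O(|y|^2),\qquad \dot\phi=w+O(|y|),\tag{7}$$
*with right-hand sides independent of $\phi$. The characteristic polynomial of $A(w)$ is $(s+d)\Delta(s)$. With $\alpha=a-w$ and $\Gamma=k^2-\ell^2$,*
$$\Delta(s)=\big((s+d)^2+w^2\big)B(s^2)+T(s^2),\tag{8}$$
*where*
$$
\begin{aligned}
B(z)&=(z+w^2-\ell)(z+\alpha^2)-2\ell\epsilon(z-w\alpha)-\Gamma\epsilon(1+\epsilon),\\
T(z)&=(z+\alpha^2)\big(\ell(3w^2+d^2-z)-\Gamma\big)+\Gamma\epsilon(w^2-2w\alpha+d^2-z).
\end{aligned}
$$

*Proof:* Independence of $\phi$ holds because $Z(\phi)$ commutes with $K$ and fixes $e_3$. The first equation of (5) reads
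$$\nu_\perp-\eta_\perp+(2w-\eta_3)e_3=\big(I+O(|x|)\big)\dot x+\dot\phi\,\big(e_3+\exp(x^\times)e_3\big).$$
To first order, $\exp(x^\times)e_3=e_3-ix$. At $\Pi$, (4) gives $G=\mathrm{diag}(-\ell-k,\,k-\ell,\,0)$, so $Gx=-(\ell x+k\bar x)$. Up to terms $O(|y|^2)$, it follows that $\dot\phi=w-\eta_3/2$, $\dot w=0$, $\dot\eta_3=-d\eta_3$, and
$$\dot x=iwx+\nu_\perp-\eta_\perp,\qquad \dot\nu_\perp=-i(w+a)\nu_\perp+2awx+2iw\eta_\perp+\epsilon(\ell x+k\bar x).$$
In terms of $q$, the planar part of the linearization is
$$
\begin{aligned}
\dot x&=-iwx+q-\eta_\perp,\\
\dot\eta_\perp&=-(d+iw)\eta_\perp-(\ell x+k\bar x),\\
\dot q&=-i\alpha q+\epsilon(\ell x+k\bar x).
\end{aligned}\tag{9}
$$

Put
$$M_\pm=s+d\pm iw,\qquad N_\pm=s\pm i\alpha+\epsilon M_\pm,\qquad F_\pm=(s\pm iw)(s\pm i\alpha)M_\pm .$$
Eliminating $\eta_\perp$, $q$ and their conjugates shows that (9) has the characteristic polynomial
$$\Delta=(F_+-\ell N_+)(F_--\ell N_-)-k^2N_+N_- .$$
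With $z=s^2$ and $M=M_+M_-$, one has
$$
\begin{aligned}
F_+F_-&=(z+w^2)(z+\alpha^2)M,\\
F_+N_-+F_-N_+&=(z+\alpha^2)(M+z-3w^2-d^2)+2\epsilon(z-w\alpha)M,\\
N_+N_-&=z+\alpha^2+\epsilon(z+2w\alpha-w^2-d^2)+\epsilon(1+\epsilon)M.
\end{aligned}
$$
Substitution gives (8). $\square$

The Hermite-Biehler theorem [12, Ch. XV] is used in the following form. Let $C$ be a real monic cubic, $B$ a real monic quadratic, and $d>0$. Then $C(s^2)+2dsB(s^2)$ is Hurwitz if and only if the roots of $B$ and $C$ are real, negative and strictly interlacing. In (8), $C=(z+w^2+d^2)B+T$. Hence $A(w)$ is Hurwitz if and only if $B$ has real roots $z_\pm$ and
$$z_-<z_+<0,\qquad T(z_-)>0>T(z_+),\qquad \Delta(0)>0.\tag{10}$$

If $\Delta$ merely has no root with positive real part, then $\Delta(s+\tau)$ is Hurwitz for every $\tau>0$. Applying the theorem and letting $\tau\to0$ shows that $B$ has real roots, the larger of which satisfies
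$$z_+\le0,\qquad T(z_+)\le0.\tag{11}$$

The next statement is a form of the classical Lyapunov-Malkin theorem.

**Lemma 3.2.** *Consider a smooth system $\dot y=A(w)y+O(|y|^2)$, $\dot w=O(|y|)$, where $w$ may be a vector. Suppose $A(w_0)$ is Hurwitz. Then solutions starting sufficiently near $(0,w_0)$ remain in any prescribed neighborhood of that point, $y\to0$ exponentially, and $w$ converges.*

*Proof:* A quadratic Lyapunov function for $A(w_0)$ gives $|y(t)|\le Ce^{-\mu t}|y(0)|$ while the solution stays in a small fixed neighborhood. During that time, the total variation of $w$ is at most $C'|y(0)|$. A solution starting close enough to $(0,w_0)$ therefore never leaves the neighborhood, and both estimates hold for all time. $\square$

Since $|b|=|\nu|$, the estimator is trapped whenever (10) holds for some $w\ne0$.

## 4. Stability and Convergence of the Estimator

### A. Weights with Distinct Eigenvalues

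The following statement is the assertion of [1, Theorem 4.3] for bounded angular velocity. A proof is included because [1] gives only an outline, and part of the argument is needed again below. The cross terms are of a standard kind; compare [6], [8].

**Proposition 4.1.** *If $K$ has distinct eigenvalues, then the estimator is almost globally convergent for all gains and all bounded continuous $\Omega$.*

*Proof:* By (3) and Barbalat's lemma, $\eta\to0$. The right-hand sides of (2) are Lipschitz in time along each solution. The same lemma therefore gives $\dot\eta\to0$, so $g(Y)\to0$. There are only four critical points, so $Y$ converges to one of them. A third application gives $\dot Y\to0$, and hence $b\to0$.

It remains to show that $(\Pi_n,0,0)$ attracts a null set. This step uses only the invertibility of $G$ at $\Pi_n$. Write $Y=\exp(\xi^\times)\Pi_n$, $\zeta=(\xi,\eta,b)$ and $H(t)=\Pi_nR(t)$. The linearization of (2) is
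$$\dot\xi=Hb-\eta,\qquad m\dot\eta=G\xi-HDH^T\eta,\qquad P\dot b=-H^TG\xi .$$
Consider the quadratic form
$$\mathcal W(t,\zeta)=\tfrac12\xi^TG\xi+\tfrac m2|\eta|^2+\tfrac12b^TPb-\tau^2m\,\eta^TG\xi-\tau^3\xi^THb.$$
Since $\dot H$ is bounded, its derivative along the linearization is
$$-\eta^THDH^T\eta-\tau^2\big(|G\xi|^2+O(|\eta||\zeta|)\big)-\tau^3\big(|b|^2+O((|\xi|+|\eta|)|\zeta|)\big).$$
In the variables $(\tau\xi,\eta,\tau^{3/2}b)$, the error terms have coefficients $O(\tau^{1/2})$. For a small fixed $\tau$, the derivative is thus negative definite, uniformly in $t$.

The Jacobian of the nonlinear system is Lipschitz in $\zeta$, uniformly in $t$. Hence $\mathcal W(t,\zeta_1-\zeta_2)$ is nonincreasing for any two solutions in a small ball about $0$. If both remain in the ball for $t\ge N$ and tend to $0$, then
$$\mathcal W\big(N,\zeta_1(N)-\zeta_2(N)\big)\ge0.$$
But $\mathcal W(N,(n,0,0))<0$. Each line parallel to $(n,0,0)$ therefore contains the time-$N$ state of at most one such solution. By Fubini's theorem, these states form a null set. Pulling back by the flow and taking the union over integers $N$ completes the proof. $\square$

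### B. Necessity of Distinct Eigenvalues

The following result shows that Proposition 4.1 extends to no other positive definite $K$.

**Theorem 4.2.** *The estimator (1) is almost globally convergent for all gains and all motions with bounded continuous $\Omega$ if and only if $K$ has three distinct eigenvalues. More precisely:*

*(a) Suppose exactly two eigenvalues coincide. For any $m,d>0$ and every sufficiently small $p>0$, there is a motion with constant $\Omega$ for which the estimator with scalar gains $m,d,p$ is trapped.*

*(b) Suppose $K=kI$. There are gains $m,D,P$ for which the estimator is trapped when $\Omega=e_1$.*

*Proof:* By Proposition 4.1, it suffices to prove (a) and (b).

(a) Use the normalization of Section 3, with $k\ne\ell$. Since $k^2+\ell^2>2k\ell$ and $k>0$, there is a number $r$ with
$$\max\{k,\ell/2\}<r<\frac{k^2+\ell^2}{2\ell}.\tag{12}$$
Put $\kappa=r-\ell$. This is positive if $k>\ell$ and negative if $k<\ell$. Write $\epsilon=\lambda^3$, so that small $p$ corresponds to large $\lambda$. Choose
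$$w=\lambda,\qquad a=\lambda+\kappa\lambda^2,\qquad\text{so that}\quad \alpha=\kappa\lambda^2.$$

As $\lambda\to\infty$,
$$B(z)=z^2+\big(\kappa^2\lambda^4+O(\lambda^3)\big)z+(r^2-k^2)\lambda^6+O(\lambda^4).$$
Its roots are therefore real and negative, with
$$z_-\sim-\kappa^2\lambda^4,\qquad z_+\sim-\frac{r^2-k^2}{\kappa^2}\lambda^2 .$$
The quadratic terms cancel in $T+\ell B$, leaving
$$T(z)+\ell B(z)=-\big((k^2+\ell^2)\lambda^3+O(\lambda^2)\big)z+c_0\lambda^6+O(\lambda^5).$$
By (12), the coefficient $c_0$ is negative:
$$c_0=(2\kappa+\ell)(2\ell\kappa-\Gamma)=(2r-\ell)(2\ell r-k^2-\ell^2)<0.$$
It follows that
$$T(z_-)\sim(k^2+\ell^2)\kappa^2\lambda^7>0,\qquad T(z_+)\sim c_0\lambda^6<0,\qquad \Delta(0)\sim(r^2-k^2)\lambda^8>0.$$
Thus (10) holds for all large $\lambda$, and the estimator is trapped.

(b) By the scaling invariance of (1), it suffices to give an example for one value of $k$. Take $k$ small, $m=1$, and
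$$D=\begin{bmatrix}5&-3&0\\-3&2&0\\0&0&30\end{bmatrix},\qquad P=20\begin{bmatrix}3&1&4\\1&1&1\\4&1&6\end{bmatrix}.$$
Both matrices have positive leading principal minors. With $X=R^T\hat R$,
$$\dot X=X\hat\Omega^\times-\Omega^\times X,\qquad S=k\,\mathrm{vex}(X-X^T),\qquad \hat\Omega=\Omega+b-\omega .$$
The system in $(X,\omega,b)$ is autonomous. It has the two-dimensional manifold of equilibria
$$(\Pi_n,\ 0,\ \Pi_n\Omega-\Omega),\qquad |n|=1.$$

Choose $n=f/\sqrt2$ with $f=e_1+e_3$. At this equilibrium, $\hat\Omega=e_3$ and $b=e_3-e_1\neq0$. With $X=\Pi_n\exp(\xi^\times)$ and $J=e_3^\times$, the linearization is
$$\dot\xi=-J\xi+\delta b-\omega,\qquad \dot\omega=-(J+D)\omega-kff^T\xi,\qquad \delta\dot b=kP^{-1}ff^T\xi .$$
By the rank-one determinant formula, its characteristic polynomial is
$$s^2\det(sI+J+D)\,\big[s^2(s^2+1)-k\psi(s)\big],\tag{13}$$
where
$$\psi(s)=f^T\mathrm{adj}(sI+J)\big[P^{-1}+s(sI+J+D)^{-1}\big]f.$$
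Here $f^T\mathrm{adj}(sI+J)=(s^2,\ s,\ s^2+1)$, $P^{-1}f=(2,-1,-1)^T/20$, and $\det(sI+J+D)=(s^2+7s+2)(s+30)$. Consequently,
$$\psi(s)=\frac{s^2-s-1}{20}+\frac{s^2(s^2+2s+2)}{s^2+7s+2}+\frac{s(s^2+1)}{s+30},$$
which gives
$$\psi(0)=-\frac1{20},\qquad \psi'(0)=-\frac1{60},\qquad \psi(i)=\frac{-8+i}{20}.$$

Remove the first factor $s^2$ from (13). As $k\to0$, three of the remaining roots tend to the negative roots of $\det(sI+J+D)$. The implicit function theorem, applied near $0$ in the variable $s/\sqrt k$, gives the other four. They are
$$i-\frac{1+8i}{40}k+O(k^2),\qquad i\sqrt{\frac{k}{20}}-\frac{k}{120}+O(k^{3/2}),$$
and their conjugates. All seven have negative real part for small $k$.

Choose local coordinates $(y,w)\in\mathbb R^7\times\mathbb R^2$ in which the manifold of equilibria is $y=0$. The Jacobian is then block triangular, and these seven roots are the eigenvalues of its $y$-block. By Lemma 3.2, all nearby solutions converge to nearby equilibria. Since $X$ and $Y$ have the same principal angle, the estimator is trapped. $\square$

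Note that $\mathcal U(\Pi_n)=2(\mathrm{tr}K-n^TKn)$. When $\ell\ge k$, the trapped estimates therefore converge to the set on which Wahba's cost is largest.

The inertia of the estimator is essential to this behavior. Replacing the equation for $\omega$ by $\omega=k_PS$ with $k_P>0$ gives a complementary filter as in [4]. Its vector field has divergence $-2k_P\mathrm{tr}(KY)$ with respect to the product of Haar and Lebesgue measure. On the non-isolated half turns, this equals $2k_P\ell>0$. Volumes thus grow exponentially near those half turns, while solutions stay in compact sublevel sets of $\mathcal U+\frac12b^TPb$. For that filter, the non-isolated half turns attract only a null set.

### C. Domain of Convergence for a Body at Rest

For a stationary body with scalar gains, some repeated eigenvalues are harmless. The following result identifies them.

**Theorem 4.3.** *Let the body be at rest and the gains be scalar. Fix $K$, $m$ and $d$. The estimator is almost globally convergent for every $p>0$ unless $K$ has eigenvalues $k,k,\ell$ with*
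$$m(k^2-4\ell^2)>\ell d^2.\tag{14}$$
*In that case it is trapped for all sufficiently large $p$, and almost globally convergent for $p\le3m$.*

*Proof:* By Proposition 4.1, assume that $K=\mathrm{diag}(k,k,\ell)$, where $k=\ell$ is allowed. Normalize $m=1$. Then (14) becomes $k^2>4\ell^2+\ell d^2$, and $p\le3m$ becomes $3\epsilon\ge1$.

Since $a=0$, one has $\alpha=-w$. In the variable $u=z+w^2$,
$$
\begin{aligned}
B&=u^2-\ell(1+2\epsilon)u-\Gamma\epsilon(1+\epsilon),\\
T&=(\ell u+\Gamma\epsilon)(4w^2+d^2-u)-\Gamma u.
\end{aligned}\tag{15}
$$
At $u=\ell(1+\epsilon)$, the value of $B$ is $-k^2\epsilon(1+\epsilon)<0$. Its roots $u_\pm=z_\pm+w^2$ are therefore real, and
$$u_-<\ell(1+\epsilon)<u_+,\qquad \ell u_++\Gamma\epsilon>\ell^2+k^2\epsilon>0.\tag{16}$$

*Step 1: trapping under (14).* There is a $w$ satisfying
$$w^2>\ell,\qquad \ell(4w^2+d^2)<k^2<(w^2+\ell)^2+d^2w^2.\tag{17}$$
Indeed, by (14) the equation $\ell(4w^2+d^2)=k^2$ has a solution $w^2>\ell$. The upper bound for $k^2$ in (17) exceeds the lower one by $(w^2-\ell)(w^2-\ell+d^2)$, which is positive there. A slightly smaller $w^2$ satisfies (17).

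Fix this $w$ and let $\epsilon\to0$. Then $u_+\to\ell<w^2$, so $z_+<0$ for small $\epsilon$. Moreover,
$$T(z_+)\to\ell\big(\ell(4w^2+d^2)-k^2\big)<0,\qquad \Delta(0)\to w^2\big((w^2+\ell)^2+d^2w^2-k^2\big)>0.$$
Since $\Gamma>0$, one has $u_-=-\Gamma\epsilon(1+\epsilon)/u_+<0$. By (16),
$$\ell u_-+\Gamma\epsilon=\Gamma\epsilon\Big(1-\frac{\ell(1+\epsilon)}{u_+}\Big)>0.$$
Both terms of $T$ in (15) are thus positive at $u_-$. Condition (10) holds for all large $p$, and the estimator is trapped.

*Step 2: linear instability in the convergent cases.* Suppose that, for some $w$, $A(w)$ has no eigenvalue with positive real part. By (11), $w^2\ge u_+$ and $T(z_+)\le0$. Together with (15) and (16), this gives
$$0<(\ell u_++\Gamma\epsilon)(3u_++d^2)\le\Gamma u_+ .$$
Hence $\Gamma>0$. Keeping either summand of the first factor yields
$$\Gamma>\ell(3u_++d^2)>3\ell^2+\ell d^2,\qquad 3\epsilon<1.$$
Therefore, if (14) fails or $p\le3m$, then $A(w)$ has an eigenvalue with positive real part for every real $w$. Assume this for the rest of the proof.

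*Step 3: limit sets.* Let $\mathcal G=\{Z(\phi)\}$ if $k\ne\ell$, and $\mathcal G=\mathrm{SO}(3)$ if $k=\ell$. This group acts isometrically by
$$H\cdot(Y,\eta,\nu)=(HYH^T,H\eta,H\nu),$$
and preserves (5) when $a=0$. Let $\mathcal O_w$ be the group orbit of $\zeta_w=(\Pi,0,2we_3)$.

Suppose a solution has $\eta=0$ on an interval. Then $g(Y)=0$ and $\nu$ is constant there. Differentiating $g(Y)=0$ gives $G\nu=0$. If $G$ is invertible, then $\nu=0$, and either $Y=I$, or $Y=\Pi_{e_3}$ with $k\ne\ell$. Otherwise $Y=\Pi_n$ with $Kn=kn$. The kernel of $G$ is then $\mathbb Re_3$ if $k\ne\ell$, and $n^\perp$ if $k=\ell$. In both cases the solution lies in some $\mathcal O_w$.

Each level set of $V$ meets at most two of these orbits. By LaSalle's principle and connectedness of limit sets, every solution tends to $(I,0,0)$, to $(\Pi_{e_3},0,0)$ with $k\ne\ell$, or to a single $\mathcal O_w$. The second alternative occurs on a null set, by the proof of Proposition 4.1.

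*Step 4: the third alternative occurs on a null set.* We use the center-stable manifold theorem [13, Theorem III.7]. If an equilibrium of a smooth vector field has an eigenvalue with positive real part, then the states whose forward solutions stay sufficiently near it lie in a $C^1$ submanifold of positive codimension. To apply this to a group orbit, we follow the slice construction of [14].

Let $F$ be the vector field (5). Put $\sigma=we_3^\times$ and $\tilde F(\zeta)=F(\zeta)-\sigma\cdot\zeta$, where the dot denotes the infinitesimal action. Then $\tilde F(\zeta_w)=0$. By (7) and Step 2, its linearization there has an eigenvalue with positive real part. The flow of $\tilde F$ sends $H\cdot\zeta_w$ to $Z(-wt)HZ(wt)\cdot\zeta_w$. The tangent space to $\mathcal O_w$ is therefore invariant under the linearization and carries only imaginary eigenvalues.

Choose a small disc $\Sigma$ through $\zeta_w$, transverse to $\mathcal O_w$ and of complementary dimension. Choose also a complement $\mathfrak m$ of the isotropy algebra of $\zeta_w$. On $\Sigma$, there is a unique smooth decomposition
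$$\tilde F(\zeta)=F_\Sigma(\zeta)+\mu(\zeta)\cdot\zeta,$$
with $F_\Sigma$ tangent to $\Sigma$ and $\mu(\zeta)\in\mathfrak m$. Both $F_\Sigma$ and $\mu$ vanish at $\zeta_w$. The linearization of $F_\Sigma$ is that of $\tilde F$ modulo the tangent space to the orbit, so it retains the unstable eigenvalue.

If $\dot\zeta=F_\Sigma(\zeta)$ and $\dot H=H(\sigma+\mu(\zeta))$ with $H(0)=I$, then $H(t)\cdot\zeta(t)$ solves (5). It has the same distance from $\mathcal O_w$ as $\zeta(t)$. Hence, for a small $\mathcal G$-invariant neighborhood $\mathcal N_w$ of $\mathcal O_w$, the points of $\Sigma$ whose solutions of (5) stay in $\mathcal N_w$ form a null subset of $\Sigma$. The property of staying in $\mathcal N_w$ is $\mathcal G$-invariant, and $(H,\zeta)\mapsto H\cdot\zeta$ is a submersion from $\mathcal G\times\Sigma$ onto a neighborhood of $\mathcal O_w$. By Fubini's theorem, the states with this property form a null set in the full state space.

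Countably many of the sets $\mathcal N_w$ cover all the orbits. A solution that tends to an orbit stays in one of these sets from some integer time onward. Its initial state thus belongs to a countable union of null sets. $\square$

With $\epsilon=0$ and $q=0$, system (9) is a damped rotating saddle of the kind studied in [11], and (17) is a stability window for that model. Step 1 shows that a slow bias update preserves the stability of this saddle. Step 2 shows that no bias gain produces a trap when (14) fails.

## 5. Convergence Time for Nearly Repeated Eigenvalues

An arbitrarily small change of weights restores the hypothesis of [1]. The following result shows how slowly the estimator then escapes.

**Theorem 5.1.** *Let the body be at rest. Fix $k,\ell$ and scalar gains for which $A(w_0)$ is Hurwitz for some $w_0>0$, as holds under (14) for all large $p$. Run the estimator with*
$$K_\gamma=\mathrm{diag}(k+\gamma,\ k-\gamma,\ \ell),$$
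*and let $\delta>0$.*

*(a) There are a nonempty open set of initial estimates and constants $c_1,\gamma_0>0$ with the following property. For every $0<\gamma<\gamma_0$, each solution from this set has principal error angle at least $\pi-\delta$, and $|b|\ge w_0$, throughout $0\le t\le c_1\gamma^{-2}$.*

*(b) For each bounded set of initial estimates, there are $c_2,\gamma_0>0$ such that, for $0<\gamma<\gamma_0$, every solution from this set satisfies*
$$\mathrm{meas}\{t\ge0:\ |b(t)|\ge\delta\}\le c_2\gamma^{-2}.$$

*Proof:* Normalize $m=1$. Step 2 above gives $k>2\ell$. In the coordinates of Section 3, the perturbation adds terms $O(\gamma)$ to (7), uniformly in $\phi$. All constants below are independent of $\gamma$.

(a) Fix a small $r<\min\{\delta,w_0/2\}$. While $|y|\le r$ and $|w-w_0|\le r$, a quadratic Lyapunov function for $A(w_0)$ gives
$$|y(t)|\le C\big(e^{-\mu t}|y(0)|+\gamma\big).\tag{18}$$
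By (3), the energy lost during this time is
$$V(0)-V(t)=d\int_0^t|\eta|^2\le C'\big(|y(0)|^2+\gamma^2t\big).$$
On the other hand, $V=2(k+\ell)+2pw^2+O(|y|^2+\gamma)$. Combining these relations gives
$$|w(t)^2-w(0)^2|\le C''\big(|y(0)|^2+\gamma+\gamma^2t\big).\tag{19}$$

Take the open set defined by $|y(0)|<r'$ and $|w(0)-w_0|<r'$. For small enough $r'$, $\gamma_0$ and $c_1$, estimates (18) and (19) prevent $|y|$ and $|w-w_0|$ from reaching $r$ by time $c_1\gamma^{-2}$. Until then, the principal angle is at least $\pi-|x|\ge\pi-\delta$, and $|b|\ge2w\ge w_0$.

(b) By (3), the solutions remain in a compact set independent of small $\gamma$. We claim that there is $c_3>0$ such that, for small $\gamma$,
$$\int_N^{N+1}|\eta|^2\ge c_3\gamma^2\tag{20}$$
whenever $|b|\ge\delta$ somewhere in $[N,N+1]$.

If not, time translation gives $\gamma_j\to0$ and solutions on $[0,1]$ with $\max|b_j|\ge\delta$ and $\|\eta_j\|_{L^2}=o(\gamma_j)$. A subsequence converges uniformly to a solution for $\gamma=0$ with $\eta\equiv0$ and $\nu\not\equiv0$. By the classification in Step 3 above, which holds for all scalar gains, this limit has $y=0$ and $\phi=\phi_0+wt$ with $w\ne0$.

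Put $\rho_j=\gamma_j+\max|y_j|$, which tends to zero. The functions $y_j/\rho_j$ are bounded and uniformly Lipschitz. Along a further subsequence, $y_j/\rho_j\to y_*$ uniformly and $\gamma_j/\rho_j\to\gamma_*$, with
$$\gamma_*+\max|y_*|=1.\tag{21}$$
The $\eta$ components of $y_*$ vanish.

For $n=(\cos\phi,\sin\phi,0)^T$, the gradient for $K_\gamma$ is
$$g(\Pi_n)=2(K_\gamma n)\times n=2\gamma\sin(2\phi)\,e_3 .$$
Therefore
$$\dot\eta_3=-d\eta_3+2\gamma\sin2\phi+O(|y|^2+\gamma|y|).$$
Integrate, divide by $\rho_j$, and pass to the limit. This gives $\gamma_*\sin2(\phi_0+wt)\equiv0$, so $\gamma_*=0$. It follows that $\dot y_*=A(w)y_*$. The second equation of (9) now gives $\ell x_*+k\bar x_*=0$, and hence $x_*=0$ because $k\ne\ell$. The first equation gives $q_*=0$. This contradicts (21) and proves (20).

By (3), at most $V(0)/(dc_3\gamma^2)$ intervals $[N,N+1]$ with integer $N$ can satisfy (20). This proves (b). $\square$

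## 6. Numerical Example

Repeated eigenvalues arise from equal weights on three or more unit directions that are evenly spaced in azimuth at a common elevation $\theta$. In this case $\ell/k=2\tan^2\theta$. For $0<\theta<\arctan(1/2)\approx26.6^\circ$, condition (14) holds once $d^2/m$ is small enough.

For a specific instance, take $m=5$ and $p=2000$, as in the simulation of [1]. Take $d=20$, which lies between the dissipation gains used there, and $K=\mathrm{diag}(50,50,5)$. The normalized values are $k=10$, $\ell=1$, $d=4$ and $\epsilon=1/400$. For a body at rest and $w=3$, equations (15) become
$$B=u^2-1.005\,u-0.24811875,\qquad T=(u+0.2475)(52-u)-99u.$$
The roots of $B$ are $u_-\approx-0.205$ and $u_+\approx1.210$, both less than $w^2=9$. Direct evaluation gives
$$T(z_-)\approx22.5,\qquad T(z_+)\approx-45.8,\qquad \Delta(0)\approx1299 .$$

Condition (10) holds. From an open set of initial estimates, the estimated body therefore settles upside down and spins at about $6$ rad/s, although the true body is stationary and the measurements are free of noise. Replacing $(K,d,w)$ by $(\tau^2K,\tau d,\tau w)$ only rescales time. An estimator with lower bandwidth is thus trapped by a proportionally smaller bias error.

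## 7. Conclusion

For the continuous-time variational attitude and bias estimator with constant weights and noise-free measurements, distinct eigenvalues of $K$ are necessary and sufficient for almost global convergence under all gains and bounded angular velocities. Energy dissipation and the absence of spurious local minima do not suffice. For a body at rest with scalar gains, (14) is the exact condition under which some bias gain produces a trap. Splitting the eigenvalues near the traps constructed there leaves a transient whose worst-case duration, measured by the bias error, is of order $\gamma^{-2}$.

The trapping sets found here lie near a half-turn error with a nonzero bias error, and their size has not been estimated. Two further questions remain open: whether scalar gains can be trapped by some motion when $K=kI$, and what the corresponding threshold is for the discrete-time estimator.

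## References

[1] M. Izadi, S. P. Viswanathan, A. Sanyal, C. Silvestre, and P. Oliveira, "The variational attitude estimator in the presence of bias in angular velocity measurements," arXiv:1603.04519, 2016.

[2] M. Izadi and A. Sanyal, "Rigid body attitude estimation based on the Lagrange-d'Alembert principle," *Automatica*, vol. 50, no. 10, pp. 2570–2577, 2014.

[3] G. Wahba, "A least squares estimate of satellite attitude, Problem 65-1," *SIAM Review*, vol. 7, p. 409, 1965.

[4] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Transactions on Automatic Control*, vol. 53, no. 5, 2008.

[5] M. Bhatt, A. K. Sanyal, and S. Sukumar, "Asymptotically stable optimal multi-rate rigid body attitude estimation based on Lagrange-d'Alembert principle," arXiv:2008.04104, 2020.

[6] E. Lefeber, M. Greiff, and A. Robertsson, "A robust observer with gyroscopic bias correction for rotational dynamics," arXiv:2304.02763, 2023.

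[7] S. Berkane, A. Abdessameud, and A. Tayebi, "On the design of globally exponentially stable hybrid attitude and gyro-bias observers," arXiv:1605.05640, 2016.

[8] P. Martin and I. Sarras, "A global observer for attitude and gyro biases from vector measurements," arXiv:1604.03714, 2016.

[9] O. N. Kirillov and M. Levi, "Rotating saddle trap as Foucault's pendulum," arXiv:1501.03658, 2015.

[10] O. Bottema, "Stability of equilibrium of a heavy particle on a rotating surface," *Zeitschrift für angewandte Mathematik und Physik*, vol. 27, pp. 663–669, 1976.

[11] O. N. Kirillov, "Brouwer's problem on a heavy particle in a rotating vessel: wave propagation, ion traps, and rotor dynamics," arXiv:1012.0892, 2010.

[12] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. New York: Chelsea, 1959.

[13] M. Shub, *Global Stability of Dynamical Systems*. New York: Springer, 1987.

[14] M. Krupa, "Bifurcations of relative equilibria," *SIAM Journal on Mathematical Analysis*, vol. 21, no. 6, pp. 1453–1486, 1990.
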